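# Level-Set Guiding Vector Fields Can Be Designed Continuously for All Closed Paths Only in Dimensions 2, 3, 4 and 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level-set guiding vector field is built from $n-1$ surface functions whose common zero set is the desired path. The theory usually takes these functions as given, whereas a planner has to produce them from the path. In this paper, we ask whether it can do so in such a way that nearby paths receive nearby vector fields. We consider all smooth, oriented, simple closed paths in a coordinate ball of an oriented $n$-dimensional Riemannian manifold. The vector field must depend continuously on the path in the $C^1$ topology and must not depend on its parametrization, while the surface functions and gains may jump. We prove that such a design exists if and only if $n$ is $2$, $3$, $4$ or $8$. In these dimensions, we construct fields that attract a tubular neighborhood of the path and vanish outside it. In the other dimensions, we show that a design would attach to every closed curve a normal frame, defined up to a constant linear map, and that the topology of the space of knots forbids this.

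## I. Introduction

In vector-field guided path following, the desired path is a geometric curve, and a robot is steered along the integral curves of a field that converge to it. A widely used construction describes the path by $n-1$ equations and adds a propagation term to a converging term [2], [3]. Yao, Lin, Anderson and Cao [1] extended this construction to Riemannian manifolds. They showed that the domain of attraction of a closed path is homotopy equivalent to a circle, so that no choice of equations gives global convergence in $\mathbb R^n$.

These results concern one path at a time. In applications the path is replanned or deformed, and the equations must be produced again. Finding them is recognized as a difficulty [4]. It has been avoided by adding a virtual coordinate, which requires a parametrization [4], or by replacing the equations with a closest-point map or a smoothed version of it [5], [6]. This leads to a question: *can the level-set guiding vector field be chosen to depend continuously on the desired path?* To our knowledge, this has not been asked before. Since controllers often use the derivative of the field as well as its value [3], [6], we measure continuity in the $C^1$ topology.

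One might expect an immediate answer from the fact that only $\mathbb S^1$, $\mathbb S^3$ and $\mathbb S^7$ are parallelizable among spheres of positive dimension [7]. However, different surface functions can give the same vector field. Because of this freedom, the family of all round circles presents no obstruction in any dimension (Example 1).

### A. Contributions

We answer the question for the closed paths in a coordinate ball of any oriented Riemannian manifold. A continuous design exists exactly in dimensions $2$, $3$, $4$ and $8$ (Theorem 1). For example, there is none on $SE(3)$, or on the joint space of an arm with five, six or seven revolute joints.

The proof has two parts of independent interest. First, the linearization of a guiding vector field along the path determines the differentials of the surface functions, up to one constant matrix (Lemma 1). Second, for $n\ge5$ and $n\neq8$, closed curves in $\mathbb R^n$ admit no continuous, parametrization-independent choice of normal frame, even up to a constant matrix (Theorem 2).

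We rely on the work of Vassiliev [8], [9] and Budney [10] on knot spaces. The use of Steenrod operations at all large primes comes from the study of maps between classifying spaces [11]. The splitting of homotopy groups in Lemma 3 is an instance of the FI$\sharp$-module decomposition of [12].

### B. Paper structure

Section II states the main theorem and constructs the designs. Section III turns a design into a vector bundle. Section IV studies the space of paths, and Section V proves that the bundle cannot exist.

### C. Preliminaries on characteristic classes and knot spaces

We use the standard theory of characteristic classes [13]. For a real bundle of rank $2k$ or $2k+1$, write the total Pontryagin class formally as $\prod_{j=1}^k(1+x_j^2)$, and put $s_r=\sum_j x_j^r$ for even $r$. For an odd prime $\ell$, the Steenrod power $P^1$ is a derivation of mod $\ell$ cohomology, with
$$P^1x=x^\ell\quad(\deg x=2),\qquad P^1s_r=r\,s_{r+\ell-1}.\tag{1}$$

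Let $Q_d\subset\mathbb{CP}^{d+1}$ be the smooth quadric, with hyperplane class $h$, so that $h^d[Q_d]=2$. Over $\mathbb Q$ or $\mathbb F_\ell$, its cohomology has the basis $1,h,\dots,h^d$ together with, for even $d$, one more class of degree $d$. This class is annihilated by $h$ and has nonzero square.

A *long knot* is an embedding $\mathbb R\to\mathbb R^n$ that is the standard inclusion outside $[-1,1]$ and maps $[-1,1]$ into $[-1,1]^n$. Let $\mathcal K$ be the space of long knots, based at the straight line. We quote two results, for $n\ge5$.

**(K1)** The space $\mathcal K$ is connected and has finitely generated homology groups. For $0<k\le3n-9$, the group $H^k(\mathcal K;\mathbb Z)$ is $\mathbb Z$ if $k=2n-6$ or $k=3n-9$, and is zero otherwise. This is [8, Proposition 1], combined with the facts that Vassiliev's spectral sequence converges and that classes of order $r$ have degree at least $r(n-3)$ [9].

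**(K2)** Let $\mathcal C=\{(x,f):f\in\mathcal K,\ x\notin f(\mathbb R)\}$. Closing up $f$ and sending $x$ to infinity by a Möbius transformation gives a homotopy equivalence from $SO(n)\times_{SO(n-1)}\mathcal C$ to the space of smooth embeddings $\mathbb S^1\to\mathbb R^n$ [10, Proposition 2.2].

## II. Continuous designs of guiding vector fields

### A. Problem and main result

Let $(\mathcal M,g)$ be an oriented smooth Riemannian manifold of dimension $n\ge2$, with volume form $\omega_g$. *Surface functions* for a closed path $\mathcal P$ are the components of a $C^2$ map $\phi:\mathcal M\to\mathbb R^{n-1}$ that has $0$ as a regular value and satisfies $\phi^{-1}(0)=\mathcal P$. Given gains $k_i>0$, the guiding vector field of [1] is
$$\chi=\bot_\phi-\sum_{i=1}^{n-1}k_i\phi_i\operatorname{grad}\phi_i,\tag{GVF}$$
where $\langle\bot_\phi,\cdot\rangle_g=\omega_g(\operatorname{grad}\phi_1,\dots,\operatorname{grad}\phi_{n-1},\cdot)$. With unit gains, $\chi$ does not change when $\phi$ is multiplied by a constant matrix in $SO(n-1)$.

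Fix an open set $\mathcal D\subseteq\mathcal M$ and a diffeomorphism identifying it with $\mathbb R^n$. Let $\mathcal E$ be the space of smooth embeddings $\gamma:\mathbb S^1=\mathbb R/2\pi\mathbb Z\to\mathcal D$, with the $C^\infty$ topology.

**Definition 1.** A *continuous design* is a map $\gamma\mapsto\chi_\gamma$ on $\mathcal E$ such that:

1. $\chi_\gamma$ has the form (GVF) for some gains and some surface functions for $\gamma(\mathbb S^1)$;
2. $\chi_\gamma$ is unchanged by orientation-preserving reparametrizations of $\gamma$;
3. the map is continuous for the topology of $C^1$ convergence on compact sets.

No continuity is required of the surface functions or the gains.

**Theorem 1** (Existence of continuous designs). *A continuous design exists if and only if $n\in\{2,3,4,8\}$.*

Two examples show what the theorem does not forbid.

*Example 1 (Circles).* For a circle in Euclidean space with center $c$ and radius $r$, take $\phi_1=\|x-c\|^2-r^2$. Let the other surface functions be the coordinates of $x-c$ in a positively oriented orthonormal basis normal to the plane of the circle. With unit gains, $\chi$ does not depend on this basis. It therefore depends continuously on the oriented circle, in every dimension.

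*Example 2 (Closest-point fields).* Let $\mathrm{pr}(x)$ be the point of the path closest to $x$, and let $\tau$ be the unit tangent. The field $\tau(\mathrm{pr}(x))+\mathrm{pr}(x)-x$ of [5], cut off outside a thin tube, depends continuously on the path in every dimension. Thus the obstruction comes from the level-set form (GVF).

### B. Designs in dimensions 2, 3, 4 and 8

**Proposition 1.** *For $n\in\{2,3,4,8\}$, there is a continuous design with smooth surface functions and unit gains. Each field traverses its path in the given direction, has no singular point in an open tubular neighborhood, attracts that neighborhood to the path, and vanishes outside it.*

*Proof.* In this proof, distances and frames refer to the Euclidean structure of $\mathcal D=\mathbb R^n$.

**Step 1 (choose frames).** A positively oriented orthonormal normal frame identifies the boundary of a thin tube with $\mathcal P\times\mathbb S^{n-2}$. Call the frame *extendable* if the projection to $\mathbb S^{n-2}$ extends over the exterior of the tube to a map that is constant outside a compact set. This property is preserved by constant rotations, by homotopies of the frame, and by isotopies of the path. We give each oriented path an extendable frame, defined up to a constant rotation, which can locally be chosen continuously in $\gamma$.

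For $n=2$, take the unit normal. It is extendable by the Jordan curve theorem.

For $n=3$, take a rotation-minimizing frame and turn it at a constant rate with respect to arc length. Exactly one rate makes the frame close up with linking number zero. This rate is independent of the starting point and continuous in $\gamma$. The frame is extendable because the linking class in the first cohomology of the exterior is represented by a map to $\mathbb S^1$ with the required boundary values.

For $n=4,8$, regard $\mathbb R^n$ as the quaternions or octonions, with imaginary units $\mathbf e_i$, and put $F=(\tau\mathbf e_1,\dots,\tau\mathbf e_{n-1})$. Obtain $F'$ by turning the first two vectors through one full turn at a constant rate. A change of starting point changes $F'$ by a constant rotation. As $\pi_1SO(n-1)=\mathbb Z/2$, the frames $F$ and $F'$ represent both homotopy classes. A round circle has an extendable frame, since its exterior in $\mathbb S^n$ is the product of a 2-disc with $\mathbb S^{n-2}$. All closed paths in $\mathbb R^n$ are isotopic for $n\ge4$. Hence one of the two rules $F$, $F'$ is extendable for every path.

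**Step 2 (build the field).** Let $3r$ be the reach of $\mathcal P$. By [14],
$$\frac1{3r}=\sup_{x\ne x'\in\mathcal P}\frac{2\operatorname{dist}(x'-x,T_x\mathcal P)}{\|x'-x\|^2}.$$
The quotient extends to the diagonal as the curvature, so $r$ is continuous in $\gamma$.

Let $y(x)\in\mathbb R^{n-1}$ be the coordinates of $(x-\mathrm{pr}(x))/r$ in the chosen frame. Fix a smooth function $\lambda$ with $\lambda(t)=t$ near $0$, $\lambda'>0$ on $[0,1)$, and $\lambda=1$ on $[1,\infty)$. On the tube $\|y\|\le2$, put $\phi=\lambda(\|y\|)\,y/\|y\|$. By extendability, $\phi$ extends smoothly over the rest of $\mathcal M$ with $\|\phi\|=1$ there.

Wherever $\|\phi\|$ is locally equal to $1$, we have $\sum\phi_i\operatorname{grad}\phi_i=0$. The gradients are then dependent, so $\bot_\phi=0$ as well. Thus $\chi$ vanishes outside $\{\|y\|<1\}$, and it depends neither on the extension nor on the constant rotation. It is therefore continuous in $\gamma$.

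In $\{\|y\|<1\}$, the map $\phi$ is a submersion and $\|\phi\|$ decreases strictly along trajectories off the path. The stated dynamics follow. The direction of travel is corrected, if necessary, by changing the sign of $\phi_1$ for all paths. ∎

## III. The frame determined by a guiding vector field

For $x\in\mathcal P$, let $\nu_x=T_x\mathcal M/T_x\mathcal P$, with the inner product of the orthogonal complement. Surface functions give isomorphisms
$$\Pi(x,x')=(d\phi_{x'})^{-1}d\phi_x:\nu_x\to\nu_{x'}.$$

**Lemma 1** (Recovery of the frame). *The maps $\Pi(x,x')$ are determined by $\chi$. For a continuous design, $\Pi(\gamma(0),\gamma(s))$ is continuous in $(\gamma,s)$.*

*Proof.* Put $\psi_i=\sqrt{k_i}\,\phi_i$ and $A_x=d\psi_x:\nu_x\to\mathbb R^{n-1}$. Let $x_t$ be the trajectory from $x\in\mathcal P$, let $T$ be its period, and let $D_t:\nu_x\to\nu_{x_t}$ be the linearized flow. These three objects are determined by $\chi$. They vary continuously in a continuous design, since they solve differential equations with continuously varying coefficients.

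Every trajectory satisfies $\dot\psi=-d\psi\,d\psi^*\psi$, where the star denotes the adjoint. Differentiating with respect to the initial point shows that $Z_t=A_{x_t}D_t$ satisfies
$$\dot Z_t=-A_{x_t}A_{x_t}^*Z_t.\tag{2}$$
Hence $D_T$ is a strict contraction for the norm $\|A_x\cdot\|$, and its eigenvalues lie inside the unit circle.

Equation (2) also gives $\frac{d}{dt}(Z_t^*Z_t)^{-1}=2(D_t^*D_t)^{-1}$. Integrating over one period, we find that $G_x=A_x^*A_x$ satisfies
$$D_T^{-1}G_x^{-1}(D_T^*)^{-1}-G_x^{-1}=2\int_0^T(D_t^*D_t)^{-1}\,dt.$$
This is a linear equation for $G_x^{-1}$. It has a unique solution, because no product of two eigenvalues of $D_T$ equals $1$. So $G_x$ is determined by $\chi$ and varies continuously.

Finally, by (2), the operator $Y_t=Z_0^{-1}Z_t$ solves
$$\dot Y_t=-Y_tD_t^{-1}G_{x_t}D_t,\qquad Y_0=I,$$
and $\Pi(x,x_t)=A_{x_t}^{-1}A_x=D_tY_t^{-1}$. ∎

The circle acts freely on $\mathcal E$ by $(s\cdot\gamma)(\theta)=\gamma(\theta+s)$. Let $\pi:\mathcal E\to\mathcal B=\mathcal E/\mathbb S^1$ be the resulting principal bundle. Define
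$$\kappa:\mathcal E\to\mathbb S^{n-1},\qquad\kappa(\gamma)=\frac{\gamma(0)-\gamma(\pi)}{\|\gamma(0)-\gamma(\pi)\|}.$$

**Corollary 1.** *If a continuous design exists, then there is a real vector bundle $E$ over $\mathcal B$ with*
$$\pi^*E\cong\kappa^*T\mathbb S^{n-1}.\tag{3}$$

*Proof.* Let $\nu\to\mathcal E$ have the fiber $\nu_{\gamma(0)}$ over $\gamma$. Since $\Pi(x',x'')\Pi(x,x')=\Pi(x,x'')$, Lemma 1 lifts the circle action to $\nu$. The quotient is a bundle $E$ with $\pi^*E\cong\nu$. The normalized chords $\gamma(0)-\gamma(s)$, $0<s\le\pi$, give a homotopy from the negative unit tangent at $\gamma(0)$ to $\kappa$. Hence $\nu\cong\kappa^*T\mathbb S^{n-1}$. ∎

Theorem 1 now follows from Proposition 1, Corollary 1 and the next theorem.

**Theorem 2** (Non-existence of continuous frames). *If $n\ge5$ and $n\ne8$, then no bundle $E$ satisfies (3).*

*Remark 1.* Lemma 1 uses only the first-order behavior of $\chi$ along the path. The impossibility therefore persists if the surface functions of each path are defined only in some neighborhood of that path.

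## IV. Topology of the space of desired paths

From now on $n\ge5$. Let $L\to\mathcal B$ be the complex line bundle whose unit circle bundle is $\mathcal E$, and put $h=c_1(L)$.

Let $\mathcal E_0$ consist of the circles $u_1\cos\theta+u_2\sin\theta$ with $u_1,u_2$ orthonormal, and put $\mathcal B_0=\mathcal E_0/\mathbb S^1$. The map $(u_1,u_2)\mapsto[u_1+iu_2]$ identifies $\mathcal B_0$ with $Q_{n-2}$. Under this identification, $h$ is the hyperplane class up to a sign that will not matter.

**Lemma 2** (Low-degree cohomology). *The homology groups of $\mathcal E$ and $\mathcal B$ are finitely generated. Moreover:*

*(a) There is a map $\iota:(\mathcal K,\ast)\to(\mathcal E,\mathcal E_0)$ that induces isomorphisms on $H^k$ for $k\le3n-9$. Every curve in its image is within uniform distance $1/10$ of one fixed element of $\mathcal E_0$.*

*(b) With any coefficients, $H^k(\mathcal B,\mathcal B_0)=0$ for $k<2n-6$. The group $H^{2n-6}(\mathcal B,\mathcal B_0;\mathbb Z)$ is infinite cyclic. We denote a generator by $v$.*

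*Proof.* In (K2), the pairs $(x,f)$ with $f$ the straight line give round circles, and they account for $\mathcal E_0$ up to homotopy. The fibration $\mathcal C\to\mathcal K$ has fibers with the homology of $\mathbb S^{n-2}$. It has a section, obtained by fixing $x$ far from the line.

Apply the relative Serre spectral sequence to this fibration, and then to the fibration over $SO(n)/SO(n-1)=\mathbb S^{n-1}$. By (K1), the terms other than $H_*(\mathcal K,\ast)$ begin in degrees $3n-8$ and $3n-7$, respectively. So the section induces homology isomorphisms in degrees at most $3n-9$.

Inversion about a distant point $x$ turns a long knot into a round circle with a very small knot tied in it. A fixed rescaling, translation and reparametrization then give (a). Statement (b) follows from (a), (K1) and the relative Gysin sequence. Finite generation follows from the same sequences. ∎

On circles, $h^{n-1}$ vanishes. The next lemma uses closed braids to show that much higher powers survive on $\mathcal B$.

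**Lemma 3** (Braid families). *Let $\ell$ be an odd prime and $N=(n-3)(\ell-1)/2$. Then $h^N\ne0$ in $H^*(\mathcal B;\mathbb F_\ell)$. Consequently, $h$ is not nilpotent in $H^*(\mathcal B;\mathbb Q)$.*

*Proof.* **Step 1 (split the homotopy groups).** Let $\mathcal F$ be the space of $\ell$ distinct points in $\mathbb R^{n-1}$, indexed by $\mathbb Z/\ell$. It is simply connected, and the cyclic group $C_\ell$ acts on it by shifting the indices.

Let $\varepsilon_i:\mathcal F\to\mathcal F$ shrink the configuration into the unit ball and replace the $i$th point by a fixed point outside that ball. The exterior of a ball has connected configuration spaces. Hence the $\varepsilon_i$ induce commuting idempotents on $\pi_k(\mathcal F)$, which are permuted by $C_\ell$. We obtain
$$\pi_k(\mathcal F)=\bigoplus_{S\subseteq\mathbb Z/\ell}A_S,\qquad A_S=\operatorname{im}\Big(\prod_{i\in S}(1-\varepsilon_i)\prod_{i\notin S}\varepsilon_i\Big),$$
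and $C_\ell$ permutes the summands as it permutes the subsets. Clearly $A_\emptyset=0$.

An element of $A_{\mathbb Z/\ell}$ is killed by forgetting any one point. By the split Fadell–Neuwirth fibration [15], the kernel of forgetting the last point is $\pi_k$ of a wedge of $\ell-1$ spheres of dimension $n-2$. Forgetting another point collapses one of these spheres. By Hilton's theorem [16], a class killed by every collapse comes from basic Whitehead products that involve all $\ell-1$ spheres. Such products have dimension at least $(\ell-1)(n-3)+1=2N+1$.

Thus $A_{\mathbb Z/\ell}=0$ for $k\le2N$. The remaining subsets are permuted freely. So for $k\le2N$ the module $\pi_k(\mathcal F)$ is induced from the trivial group, and $H^{k+1}(C_\ell;\pi_k(\mathcal F))=0$.

**Step 2 (close the braids).** Obstruction theory on the free $C_\ell$-complex $\mathbb S^\infty$ now gives an equivariant map from its skeleton $\mathbb S^{2N+1}\subset\mathbb C^{N+1}$ to $\mathcal F$. Equivalently, there is a map $f:\mathbb S^{2N+1}\to\mathbb R^{n-1}$ that is injective on every $C_\ell$-orbit. By approximation, we may take $f$ smooth.

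Fix an embedding $\Theta:\mathbb S^1\times\mathbb R^{n-1}\to\mathbb R^n$, and put
$$\gamma_z(\theta)=\Theta\big(e^{i\ell\theta},f(e^{i\theta}z)\big).$$
The first coordinate makes $\gamma_z$ an immersion, and the property of $f$ makes it injective. Multiplying $z$ by $e^{2\pi i/\ell}$ shifts $\theta$ by $2\pi/\ell$.

We obtain a map from the lens space $\mathbb S^{2N+1}/C_\ell$ to $\mathcal B$. It pulls $L$ back to the line bundle of a faithful character of $C_\ell$. The $N$th power of the Chern class of that bundle is nonzero mod $\ell$.

If $h^k$ vanished rationally, it would be a torsion class by finite generation. It would then vanish modulo every large prime, a contradiction. ∎

## V. Impossibility of continuous designs

Throughout this section, we assume that $E$ satisfies (3) and derive a contradiction.

### A. Even dimensions

**Proposition 2.** *Theorem 2 holds for $n=2m$ with $m\ge3$ and $m\ne4$.*

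*Proof.* Identify $\mathbb R^n$ with $\mathbb C^m$. The circles $\theta\mapsto e^{i\theta}z$, $\|z\|=1$, form a copy of $\mathbb S^{2m-1}$ in $\mathcal E_0$. On it, $\kappa$ is the identity and $\pi$ is the Hopf map onto $\mathbb{CP}^{m-1}\subset\mathcal B_0$.

**Step 1 (compute the Pontryagin classes).** We claim that there are $b_1,\dots,b_{m-1}\in\mathbb Q$ such that, rationally,
$$p_i(E)=b_ih^{2i}\quad(1\le i\le m-2),\qquad h\,p_{m-1}(E)=b_{m-1}h^{2m-1}.\tag{4}$$

Since $T\mathbb S^{n-1}$ is stably trivial, $\pi^*p_i(E)=0$. The Gysin sequence gives $p_i(E)=hy_i$ with $y_i\in H^{4i-2}(\mathcal B;\mathbb Q)$.

Pull the generator of $H^{n-1}(\mathbb S^{n-1})$ back by $\kappa$ and integrate over the fibers of $\pi$. This gives a class $\epsilon\in H^{n-2}(\mathcal B;\mathbb Q)$ with $h\epsilon=0$. It is nonzero on $\mathbb{CP}^{m-1}$. So on $\mathcal B_0$ it is a nonzero multiple of the extra class of the quadric, and $\epsilon^2\neq0$.

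By Lemma 2(b), the powers of $h$ and the class $\epsilon$ span the cohomology of $\mathcal B$ below degree $2n-6$. This proves (4) for $i\le m-2$.

The class $y_{m-1}$ lies in $H^{2n-6}(\mathcal B;\mathbb Q)$, which has dimension at most two by Lemma 2(b). We have $H^{2n-4}(\mathcal E_0;\mathbb Q)=0$ and $2n-6<2n-4<3n-9$. So Lemma 2(a) and (K1) give $H^{2n-4}(\mathcal E;\mathbb Q)=0$. Hence $\epsilon^2=hy_0$ for some $y_0\ne0$, and $h^2y_0=0$. As $h$ is not nilpotent, $y_0$ and $h^{n-3}$ form a basis of $H^{2n-6}(\mathcal B;\mathbb Q)$. Expanding $y_{m-1}$ in this basis proves the rest of (4).

**Step 2 (show that the roots are rational).** Put $b_0=1$ and
$$R(t)=\sum_{i=0}^{m-1}(-1)^ib_it^{2(m-1-i)}.$$
By finite generation, (4) holds modulo every sufficiently large prime $\ell$. For such $\ell$, write $R(t)=\prod_{j=1}^{m-1}(t^2-\lambda_j^2)$ over the algebraic closure of $\mathbb F_\ell$, and put $S_r=\sum_j\lambda_j^r$. Then $h\,s_r(E)=S_rh^{r+1}$ for every even $r>0$. Applying $P^1$ and using (1) gives
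$$r\,(S_{r+\ell-1}-S_r)\,h^{r+\ell}=0.$$

Let $r\le2m-2$. For large $\ell$ we have $r+\ell\le3(\ell-1)/2\le N$, so Lemma 3 yields
$$\sum_j\lambda_j^r\,(\lambda_j^{\ell-1}-1)=0,\qquad r=2,4,\dots,2m-2.$$
Group the terms by the distinct nonzero values of $\lambda_j^2$. Their multiplicities are less than $\ell$, so a Vandermonde determinant shows that $\lambda_j^{\ell-1}=1$ whenever $\lambda_j\neq0$.

Thus $R$ splits into linear factors modulo every large prime. By the Chebotarev density theorem, it splits over $\mathbb Q$:
$$R(t)=\prod_{j=1}^{m-1}(t^2-a_j^2),\qquad a_j\in\mathbb Q.$$

**Step 3 (show that the denominators are odd).** For $i\le m-2$, evaluating $p_i(E)h^{n-2-2i}$ on $\mathcal B_0$ gives $2b_i\in\mathbb Z$. Restricting to $\mathbb{CP}^2\subseteq\mathbb{CP}^{m-1}$ gives $b_1\in\mathbb Z$.

Suppose that the highest power of two in the denominators of the $a_j$ is $2^s$ with $s\ge1$, and that it occurs for exactly $r$ indices. Among the rationals with odd denominator, $(2^sa_j)^2$ is congruent mod $4$ to $1$ for these indices and to $0$ for the others. Taking elementary symmetric functions gives $4^{si}b_i\equiv\binom ri\pmod4$.

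Hence $4$ divides $\binom ri$ for $1\le i\le m-2$, and in particular $4\le r\le m-1$. But then
$$2^r=\sum_{i=0}^{m-1}\binom ri\equiv1+\binom r{m-1}\pmod 4,$$
and the right-hand side is $1$ or $2$, which is impossible. So there is an odd integer $k>0$ with all $ka_j\in\mathbb Z$.

**Step 4 (form a contradiction).** By (3), the pullback of $(E|_{\mathbb{CP}^{m-1}})\oplus\mathbb R$ to $\mathbb S^{2m-1}$ is $T\mathbb S^{2m-1}\oplus\mathbb R=\mathbb S^{2m-1}\times\mathbb R^{2m}$. This trivialization extends the bundle over the top cell of $\mathbb{CP}^m$. The section $(0,1)$ extends over that cell as $z\mapsto z$, with one nondegenerate zero. The extended bundle therefore has $w_{2m}\ne0$.

Pull it back by the map that raises all homogeneous coordinates to the $k$th power, and call the result $\xi$. Since $k$ is odd, $w_{2m}(\xi)\neq0$. Write $L$ also for the Hopf bundle on $\mathbb{CP}^m$. By (4), $\xi$ has the same Pontryagin classes below degree $2m$ as the real bundle $\xi_0=\bigoplus_j(L^{ka_j})_{\mathbb R}$, which has rank $2m-2$.

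The ring $KO(\mathbb{CP}^m)$ is generated by $y=L_{\mathbb R}-2$ [17]. So $\xi-\xi_0-2=\Phi(y)$ for some integer polynomial $\Phi$. Since $\operatorname{ch}(y\otimes\mathbb C)=h^2+\cdots$, the agreement of Pontryagin classes shows that $\Phi$ is divisible by $y^d$, where $d=\lceil m/2\rceil$.

In the real representation ring of the circle, write $\Phi(y)=\sum_{i\geq 1}n_i\big((L^i)_{\mathbb R}-2\big)$. Evaluating characters at $-1$ gives $\Phi(-4)=-4\sum_{i\text{ odd}}n_i$. As $w((L^i)_{\mathbb R})=1+ih$, we obtain
$$w(\xi)=w(\xi_0)\,(1+h)^{-\Phi(-4)/4}.$$
The exponent is divisible by $4^{d-1}$, and $4^{d-1}>m$ for $m=3$ and for $m\ge5$. So the last factor is $1$ mod $2$. Hence $w_{2m}(\xi)=w_{2m}(\xi_0)=0$, a contradiction. ∎

*Remark 2.* For $m=4$ we have $4^{d-1}=m$, and the last step fails, in agreement with Proposition 1.

### B. Odd dimensions greater than five

Let $n=2m+1\ge5$. Let $\mathcal X$ be the double mapping cylinder of
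$$\mathcal B\xleftarrow{\ \pi\ }\mathcal E\xrightarrow{\ \kappa\ }\mathbb S^{2m},$$
and define $\mathcal X_0$ in the same way from $\mathcal E_0$. By (3), $E$ and $T\mathbb S^{2m}$ glue to a bundle on $\mathcal X$, still denoted by $E$. The bundle $L$ is canonically trivial on $\mathcal E$, so it extends to $\mathcal X$, trivially over the sphere. We keep the notation $L$ and $h$ for the extensions.

The map $(u_1,u_2,t)\mapsto[\sqrt{1-t^2}:u_1+itu_2]$ identifies $\mathcal X_0$ with the quadric
$$Q_{2m}=\{z_0^2=z_1^2+\dots+z_n^2\}.$$
Here $\mathbb S^{2m}$ is the set of real points, and $\mathcal B_0$ is the section $z_0=0$.

The quotient $\mathcal X/\mathbb S^{2m}$ is the Thom space of $L$. Multiplication by its Thom class $U$ gives
$$H^{k-2}(\mathcal B,\mathcal B_0)\cong H^k(\mathcal X,\mathcal X_0).\tag{5}$$
By Lemma 2(b), restriction $H^k(\mathcal X)\to H^k(\mathcal X_0)$ is an isomorphism for $k\le4m-4$. In particular, $E$ is orientable.

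Let $\sigma\in H^{2m}(\mathcal X)$ be the class whose restriction to $\mathcal X_0$ is Poincaré dual to $\mathbb S^{2m}$. The normal bundle of this sphere is $i\,T\mathbb S^{2m}$. Hence $\sigma[\mathbb S^{2m}]=\pm2$, and $\sigma^2=(-1)^mh^{2m}$ on $\mathcal X_0$.

The shift by half a period induces an involution $\rho$ of $\mathcal X$. It fixes $\mathcal B$ pointwise, is antipodal on the sphere, and acts on $\mathcal X_0$ by $z_0\mapsto-z_0$. Thus $\rho^*\sigma=-\sigma$ and $\rho^*h=h$. Over $\mathbb Q$ or $\mathbb F_\ell$ with $\ell$ odd, it follows that
$$\sigma|_{\mathcal B}=0,\qquad h\sigma=0.\tag{6}$$
The second equation holds because $\mathcal X$ is the union of two half cylinders, with $\sigma$ vanishing on one and $h$ on the other.

**Proposition 3.** *Theorem 2 holds for odd $n\ge7$.*

*Proof.* By Bertrand's postulate, there is a prime $\ell$ with $m<\ell<2m$. As $m\ge3$, we have $\ell\ge5$. We work in $H^*(\mathcal X;\mathbb F_\ell)$.

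For $i<m$, the class $p_i(E)$ has degree at most $4m-4$ and vanishes on the sphere. It is therefore a multiple of $h^{2i}$.

Put $r=2m-\ell+1$, an even number with $0<r<\ell$ and $r<2m$. Then $s_r(E)$ is a multiple of $h^r$, so by (1), $s_{2m}(E)$ is a multiple of $h^{2m}$. By Newton's identity, $s_{2m}$ equals $\pm m\,p_m$ plus a polynomial in the lower $p_i$. Hence $p_m(E)$ is a multiple of $h^{2m}$.

The Euler class of $E$ takes the value $\pm2$ on the sphere, so it equals $\pm\sigma+ch^m$ for some $c$. By (6), its square is $p_m(E)=\sigma^2+c^2h^{2m}$. So $\sigma^2$ is a multiple of $h^{2m}$, and restriction to $\mathcal X_0$ shows that $\sigma^2=(-1)^mh^{2m}$.

Restricting to $\mathcal B$ now gives $h^{2m}=0$. This contradicts Lemma 3, since $N\ge2(n-3)\ge2m$. ∎

### C. Dimension five

For $n=5$, the argument above has no prime available. We compare two divisibility properties of $h^4-\sigma^2$ instead. By (5), $Uv$ generates $H^6(\mathcal X,\mathcal X_0;\mathbb Z)$, and the lower relative groups vanish.

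**Lemma 4** (Trefoil bound). *Let $n=5$ and $\mu\in\mathbb Z$. If $h^4-\sigma^2=\mu\,h\,Uv$ in $H^8(\mathcal X;\mathbb Q)$, then $\mu$ divides $24$.*

*Proof.* The group $SO(5)$ acts on $(\mathcal X,\mathcal X_0)$ and on $L$, and the action commutes with $\rho$. We use equivariant cohomology. Let $r_1,r_2$ be the Pontryagin classes that generate $H^*(BSO(5);\mathbb Q)$, and let $\tilde h$ be the equivariant Chern class of $L$.

As $Uv$ lies in the lowest nonzero relative group, it extends to an *integral* equivariant class $\tilde u$ of the pair. The class $\sigma$ extends to a rational class $\tilde\sigma$, because $H^1(\mathcal X;\mathbb Q)$ and $H^5(BSO(5);\mathbb Q)$ vanish. By averaging, we arrange that $\rho^*\tilde\sigma=-\tilde\sigma$, so $\tilde\sigma$ vanishes on $\mathcal B$.

The class $\tilde h^4-\tilde\sigma^2-\mu\tilde h\tilde u$ vanishes non-equivariantly, and $H^4(\mathcal X;\mathbb Q)$ is spanned by $h^2$ and $\sigma$. The Serre spectral sequence therefore gives rational constants $\alpha_i$ with
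$$\tilde h^4-\tilde\sigma^2-\mu\tilde h\tilde u=r_1(\alpha_1\tilde h^2+\alpha_2\tilde\sigma)+\alpha_3r_1^2+\alpha_4r_2.\tag{7}$$

Write $\mathbb R^5=\mathbb C^2\oplus\mathbb R$. Suppose that the rotations $\operatorname{diag}(e^{ias},e^{ibs},1)$ carry $\gamma\in\mathcal E$ to $s\cdot\gamma$. Then this circle subgroup fixes the point $\pi(\gamma)$, and we can restrict (7) to $H^*(B\mathbb S^1)$, with generator $t$. The classes $\tilde h$, $r_1$, $r_2$ restrict to $\pm t$, $(a^2+b^2)t^2$, $a^2b^2t^4$. The class $\tilde h\tilde u$ restricts to $Jt^4$ for an integer $J$, which is zero if $\gamma\in\mathcal E_0$. Thus
$$1-\mu J=\alpha_1(a^2+b^2)+\alpha_3(a^2+b^2)^2+\alpha_4a^2b^2.$$

The circle $(e^{i\theta},0,0)$ qualifies with $a=1$ and every integer $b$. This forces $\alpha_3=0$, $\alpha_1=1$ and $\alpha_4=-1$, so that
$$\mu J=(a^2-1)(b^2-1).$$
The trefoil $(e^{2i\theta},e^{3i\theta},0)$ gives $\mu J=24$. ∎

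**Proposition 4.** *Theorem 2 holds for $n=5$.*

*Proof.* We show that the existence of $E$ gives the relation of Lemma 4 with $\mu$ divisible by $48$.

**Step 1 (pass to spinors).** Since $H^3(\mathcal X;\mathbb Z)=0$, the oriented rank-four bundle $E$ has a spin$^c$ structure. Let $W$ be one of its half-spinor bundles. It has complex rank two, and $c_2(W)[\mathbb S^4]=\pm1$. Hence $c_1(W)$ is a multiple of $h$, and $c_2(W)=\pm\sigma/2+ch^2$ for some $c\in\mathbb Q$.

For a bundle of rank two, $\operatorname{ch}_4=(c_1^4-4c_1^2c_2+2c_2^2)/24$. Using (6), we obtain, through degree eight,
$$\operatorname{ch}W=(\text{a polynomial in }h)\mp\frac\sigma2+\frac{\sigma^2}{48}.\tag{8}$$

**Step 2 (descend to the quotient).** Let $q:\mathcal X\to\bar{\mathcal X}=\mathcal X/\rho$, and note that $\bar{\mathcal X}_0=\mathcal X_0/\rho=\mathbb{CP}^4$. The space $\bar{\mathcal X}$ is the double mapping cylinder of $\mathcal B\leftarrow\mathcal E/\rho\to\mathbb{RP}^4$, and $\mathcal E/\rho$ is the circle bundle of $L^2$. As in (5), a Thom class $\bar U$ identifies $H^{k-2}(\mathcal B,\mathcal B_0)$ with $H^k(\bar{\mathcal X},\bar{\mathcal X}_0)$. Since $q$ has degree two on the disc fibers,
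$$q^*(\bar Uz)=2Uz.\tag{9}$$

Away from $\mathcal B$, the map $q$ is a double cover. There we define a bundle $V$ whose fiber at $q(x)$ is $W_x\oplus W_{\rho x}$. Near $\mathcal B$, identify $W$ with the pullback of $W|_{\mathcal B}$. The odd functions on the fibers of $\mathcal E\to\mathcal E/\rho$ form the pullback of $L$. So taking sums and differences identifies $V$, on a punctured neighborhood of $\mathcal B$, with the pullback of $W|_{\mathcal B}\otimes(\mathbb C\oplus L)$. This extends $V$ over $\bar{\mathcal X}$.

The bundles $q^*V$ and $W\oplus(L\otimes\rho^*W)$ are glued from the same two pieces. Their gluing maps differ by the constant matrix $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, which can be deformed to the identity in $GL_2(\mathbb C)$. Hence the two bundles are isomorphic. By (8) and (6), through degree eight,
$$q^*\operatorname{ch}V=(\text{a polynomial in }h)+\frac{\sigma^2}{24}.\tag{10}$$
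The same construction for the trivial line bundle gives $\mathbb C\oplus\bar L$ with $q^*\bar L\cong L$. The restriction of $\bar L$ generates the ring $K(\mathbb{CP}^4)$.

**Step 3 (apply integrality).** We take K-theory on a finite skeleton of large dimension. Subtract from $V$ an integer polynomial in $\bar L$ with the same restriction to $\mathbb{CP}^4$. The difference comes from a class $\zeta\in K(\bar{\mathcal X},\bar{\mathcal X}_0)$.

The class $q^*\operatorname{ch}\zeta$ still has the form (10), and it vanishes on $\mathcal X_0$. There the classes $1,h,\dots,h^4$ are independent and $\sigma^2=h^4$. Therefore, through degree eight,
$$q^*\operatorname{ch}\zeta=\frac{\sigma^2-h^4}{24}.$$

The space $\mathcal X_0$ has no odd cohomology, so even-degree relative classes inject into absolute cohomology. With (9), this shows that $\operatorname{ch}_3\zeta=0$ as a relative class.

The relative integral cohomology of $(\bar{\mathcal X},\bar{\mathcal X}_0)$ vanishes below degree six and is $\mathbb Z$ in degree six. So $\zeta$ has filtration at least eight in the Atiyah–Hirzebruch spectral sequence, and $\operatorname{ch}_4\zeta$ is the image of an integral class [18]. By (9), there is $z\in H^6(\mathcal B,\mathcal B_0;\mathbb Z)$ such that
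$$h^4-\sigma^2=48\,Uz\quad\text{in }H^8(\mathcal X;\mathbb Q).\tag{11}$$

**Step 4 (identify $z$).** The equivariant map $\mathcal K\times\mathbb S^1\to\mathcal E$, $(f,s)\mapsto s\cdot\iota(f)$, induces a map $\mathcal X'\to\mathcal X$. Here $\mathcal X'$ is obtained by attaching $\mathcal K\times\mathbb D^2$ to $\mathbb S^4$ along the map $(f,s)\mapsto\kappa(s\cdot\iota(f))$.

By Lemma 2(a), these chord directions stay close to one great circle. The attaching map thus omits a point and is null-homotopic. So $\mathcal X'\simeq\mathbb S^4\vee\Sigma^2(\mathcal K_+)$ is a suspension, and all products of its positive-degree classes vanish.

Pulling (11) back to $\mathcal X'$ gives $\iota^*\pi^*z=0$ in $H^6(\mathcal K;\mathbb Q)$. By Lemma 2(a) and (K1),
$$H^6(\mathcal E,\mathcal E_0;\mathbb Z)\cong H^6(\mathcal K;\mathbb Z)\cong\mathbb Z.$$
Hence $\pi^*z=0$ integrally. The relative Gysin sequence gives $z=\lambda hv$ with $\lambda\in\mathbb Z$. Equation (11) becomes $h^4-\sigma^2=48\lambda\,h\,Uv$, which contradicts Lemma 4. ∎

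Propositions 2, 3 and 4 prove Theorem 2, and with it Theorem 1.

## VI. Conclusions and future work

We have determined when level-set guiding vector fields can be assigned to all oriented closed paths in a coordinate ball, continuously in the $C^1$ topology and independently of the parametrization. The answer depends only on the dimension, which must be $2$, $3$, $4$ or $8$. In any other dimension, a planner must accept a discontinuity, restrict its family of paths, use more information than the oriented path, or leave the form (GVF).

The designs of Proposition 1 act only in a tube around the path. We have not determined how large the domains of attraction of a continuous design can be made. We also leave open whether the obstruction persists under $C^0$ continuity, and how many continuous rules are needed to cover a given compact family of paths.
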